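# Winner-take-all preserves Euclidean distances between nonnegative inputs in the fly's hashing algorithm

Claude

*Autonomous unpublished manuscript*

**The fly's hashing algorithm multiplies an input by a sparse binary random matrix and keeps only the $k$ largest of the $m$ resulting values. Its original analysis shows that Euclidean distances survive the multiplication, but stops before the winner-take-all step. We analyze the whole algorithm, for arbitrary nonnegative inputs in $d$ dimensions, independent connections of probability $p$, and tags that retain the winners' exact values. Suppose that $k/m\ge4p$ and that $kp$ exceeds a constant times $\log(m/k)$. After each tag is reduced by a threshold computed from that tag, a given distance is preserved with high probability, with distortion $O(\sqrt{(m/k)\log(m/k)})$ and no additive error. When $pd$ and $k/m$ are fixed, this takes $O(d)$ cells for one pair of inputs and $\Theta(d^2)$ cells for all pairs at once. In this regime, with $O(d)$ cells, the distortion is optimal up to the logarithmic factor among rules that see only the tags, whereas a rule that also knows the matrix attains relative error $\epsilon$ with $O(d\log(1/\epsilon))$ cells. Finally, for long tags, $k/m=p^2$ is the sharp threshold for recovering an arbitrary given input exactly.**

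A fruit fly represents an odor by the firing rates of about 50 types of projection neurons. These feed about 2000 Kenyon cells, each of which adds up roughly six randomly chosen rates (*1, 2*). Feedback inhibition then leaves only the most active 5% of the cells firing. The surviving rates form the odor's *tag*.

Dasgupta, Stevens and Navlakha (*1*) interpreted this circuit as a locality-sensitive hash. Their theorem concerns the Kenyon cell activities before inhibition. For inputs with the same mean, these activities preserve squared $\ell_2$ distances in expectation, and $O(d)$ cells suffice for concentration. The tag, however, discards 95% of the activities, and the input itself decides which ones. It could therefore lose exactly the cells that distinguish two odors.

We show that a simple monotonicity limits this loss. Because firing rates are nonnegative, a winning cell still wins if it is given one more connection. The winners are thus at least as likely as other cells to sample any given coordinate.

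**Our contributions.** For nonnegative inputs and the independent-connection model of (*1*), we prove the following.

1. If the fraction of winners is at least $4p$ and there are enough cells, thresholded tags preserve $\ell_2$ distances within a factor that depends only on that fraction (Theorem 1). The inputs may be sparse or dense, unnormalized, and arbitrarily close to each other.

2. Given the connection matrix, distances can be computed from sufficiently long tags to any relative accuracy (Theorem 2). Exact recovery has a sharp threshold at a winning fraction of $p^2$. At the fly's own parameters, any given input is recovered with probability at least $0.7$ (Theorem 3 and Table 1).

3. With a fixed expected number of connections per cell and a fixed fraction of winners, Theorem 1 is close to the best possible, both in its distortion with $O(d)$ cells and in the number of cells needed for all pairs (Theorem 4).

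**From random projections to tags and approximate neighbors.** Let $M$ be an $m\times d$ matrix whose entries are independently 1 with probability $p\in(0,1/2]$ and 0 otherwise. An input $x\in\mathbb R^d_+$ produces activities $y=Mx$. The set $W$ of *winners* consists of the $k$ cells with the largest activities, with ties broken by a fixed ordering of the cells. The tag is

$$z_j=\begin{cases}y_j&\text{if }j\in W\\0&\text{otherwise.}\end{cases}$$

Primes denote the same quantities for a second input $x'$, with the same $M$. Throughout, $k$ is even, $2\le k\le m/2$, and

$$f=k/m,\qquad L=\ln(e/f).$$

By the *fly scaling* we mean that $p=s/d$, that $s\ge1$ and $f$ are fixed, and that $d$ is large. The fly has $s=6$ and $f=0.05$.

For approximate nearest-neighbor search (*3*), one wants a map that multiplies distances by factors lying in a narrow range. The ratio of the largest factor to the smallest is the *distortion*. Raw tags have no bound on the largest factor, even in expectation, because they jump when two cells exchange places.

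To see this, take $x=(1+t)e_1+e_2$ and $x'=e_1+(1+t)e_2$ with $t>0$. With a positive probability that does not depend on $t$, the first two columns of $M$ consist of $k-1$ rows $(1,1)$, one row $(1,0)$, one row $(0,1)$, and zeros. Then $\|z-z'\|\ge\sqrt2$, while $\|x-x'\|=\sqrt2\,t$. One subtraction removes these jumps.

**Definition 1.** *For $v\in\mathbb R^m$ with sorted entries $v_{(1)}\ge\dots\ge v_{(m)}$, let*

$$\tau(v)=\frac2k\sum_{r=k/2+1}^{k}v_{(r)},\qquad R(v)_j=\big(v_j-\tau(v)\big)_+,$$

*where $a_+=\max(a,0)$. We call $R(z)$ the thresholded tag.*

The threshold is the average rate of the weaker half of the winners. The vector $R(z)$ has at most $k$ nonzero entries, and computing it requires only $z$.

**Distance preservation after winner-take-all.** Our main result is the following. The proofs of all four theorems are in the Supplement.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose $f\ge4p$, and consider the inequalities*

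$$c\,\frac{kp}{L}\,\|x-x'\|^2\;\le\;\|R(z)-R(z')\|^2\;\le\;C\,mp\,\|x-x'\|^2. \tag{1}$$

*(a) If $kp\ge CL$, then for each pair $x,x'\in\mathbb R^d_+$, Eq. 1 holds with probability at least $1-e^{-ckp}$.*

*(b) If $kp\ge CdL$, then with probability at least $1-e^{-ckp}$, Eq. 1 holds for all $x,x'\in\mathbb R^d_+$ simultaneously.*

*Whenever Eq. 1 holds, the raw tags satisfy $\|z-z'\|^2\ge \dfrac{c\,kp}{9L}\|x-x'\|^2$.*

The distortion is $O(\sqrt{L/f})$, independently of $d$ and $p$. In the fly scaling it is a constant, and part (a) needs $m=O(d)$ cells, the same order that (*1*) uses for the linear step alone.

The theorem gives a search guarantee directly. Fix a query and $n$ stored inputs, and let $kp$ be a large enough multiple of $L+\ln n$. By a union bound, with probability at least $1-1/n$ the nearest thresholded tag belongs to an $O(\sqrt{L/f})$-approximate nearest neighbor.

The hypothesis $f\ge4p$ is needed up to the factor 4. If $f<p$ are fixed and $m$ is large, then with high probability the first two columns each contain at least $k$ ones. The inputs $e_1$ and $e_2$ then both have thresholded tag zero.

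**Accurate distances and exact recovery when the wiring is known (Table 1).** A reader of the tag who knows $M$ can do better. The tag determines $W$, since either it has $k$ nonzero entries or it equals $y$. Let $M_W$ be the matrix of winning rows, and let $S(x)$ be the set of indices $i$ for which $e_i$ lies in the row space of $M_W$. Gaussian elimination finds $S(x)$, and $x_i$ for every $i\in S(x)$, from $M$ and $z$. We can therefore compute

$$\widehat D^{\,2}=\sum_{i\in S(x)\cap S(x')}(x_i-x_i')^2 .$$

**Theorem 2.** *Let $\beta=\exp\big(-p(k-d-2mp)\big)$. For any $x,x'\in\mathbb R^d_+$ and $0<\epsilon<1$, with probability at least $1-2\beta/\epsilon$,*

$$(1-\epsilon)\|x-x'\|^2\;\le\;\widehat D^{\,2}\;\le\;\|x-x'\|^2 .$$

In the fly scaling, failure probability $\eta$ is reached with $m=O\big(d\log(2/(\epsilon\eta))\big)$ cells. For comparison, the estimate $\|y-y'\|^2$ analyzed in (*1*) needs on the order of $d/\epsilon^2$ cells, because it is a binomial variable of mean $2mp(1-p)$ when $x-x'=e_1-e_2$. Knowledge of the wiring thus gives an exponentially better dependence on $\epsilon$, even though only the winners are observed.

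Exact recovery remains possible with a much smaller fraction of winners.

**Theorem 3.** *Let $x\in\mathbb R^d_+$, $d\ge2$ and $0<\gamma\le1$.*

*(a) If $f\ge(1+\gamma)p^2$, then $M_W$ has rank $d$, so that $M$ and $z$ determine $x$, except with probability at most*

$$e^{-\gamma^2k/18}+d\,e^{-p(\gamma k/8-2d)}.$$

*(b) If $f\le(1-\gamma)p^2$, then $2e_1+e_2$ and $e_1+2e_2$ have the same tag with probability at least $1-e^{-\gamma^2k/2}$.*

*(c) If $d=50$, $m=2000$, $k=100$ and $p=6/50$, then $M_W$ has rank $d$ with probability at least $0.7$.*

The fly lies on the recoverable side of the threshold, with $f=0.05$ against $p^2=0.0144$.

**Limits on distortion and on the number of cells.** The gap between Theorems 1 and 2 cannot be closed by a better choice of $R$. The gap between the two parts of Theorem 1 is also unavoidable. Both statements hold even for inputs normalized to have the same mean.

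**Theorem 4.** *Consider the fly scaling, with $d\to\infty$ and $m\to\infty$.*

*(a) Let $m=o(d^2/\log d)$. Suppose that a possibly randomized rule sees $z$ and $z'$ but not $M$. Suppose also that, for each pair of nonnegative inputs with equal sums, its output lies between $\|x-x'\|$ and $K\|x-x'\|$ with probability at least $2/3$. Then $K\ge1/\sqrt{2f}$ for all large $d$.*

*(b) If $m\le d^2/(100s^2)$, then with probability tending to one there are two distinct nonnegative inputs with equal sums and identical tags.*

**Discussion.** Several works have built on the analysis in (*1*). Li and Zhang (*4*) studied sparse binary projections as linear maps. Dekoninck Bruhin and Davies (*5*) bounded the effects of a sparse signed projection and of the truncation separately. Sharma and Navlakha (*6*) showed that the winners do not change under perturbations that are small compared with the gap between the weakest winner and the strongest loser.

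The overlap between two sets of winners was analyzed by Dasgupta, Sheehan, Stevens and Navlakha (*7*), and asymptotically by Papadimitriou and Vempala (*8*). Dasgupta and Tosh (*9*) proved locality and approximation results for dense random rows, and posed the study of cells with a constant number of inputs as an open problem. The works (*6–9*) use binary tags. These take finitely many values, so they cannot satisfy a uniform multiplicative bound like Theorem 1(b).

The closest results in form concern rectified linear layers. Puthawala *et al.* (*10*) and Freeman and Haider (*11*) relate injectivity and lower Lipschitz bounds to the rows that are active at an input. Our use of the rank of $M_W$ is the same idea. For Gaussian weights, Xia and Zhou (*12*) determine the limiting distortion, and Xie (*13*) studies the injectivity threshold. We know of no earlier multiplicative $\ell_2$ guarantee for all nonnegative inputs that combines sparse binary rows with winner-take-all.

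Our proofs borrow several standard tools. Bounding a sum of squares from below by counting large terms over a class of small VC dimension is the small-ball method (*14*). The covariance identity in Lemma 3 is the one behind the Margulis–Russo formula (*15*). The subspace bound in Lemma 4 is Odlyzko's argument (*16*), and the entropy bound used for Table 1 follows the proof of Chang's inequality in (*17*).

The results have limits. They use nonnegativity, independent connections and exact firing rates, so they do not cover binarized tags or cells with exactly $s$ inputs. The constants in Theorem 1 are not optimized. Its hypothesis $f\ge4p$ holds for large $d$ in the fly scaling but fails at $d=50$, where Theorem 3(c) is our only guarantee. We do not know whether a rule that ignores $M$ can remove the factor $\sqrt L$ from the distortion.

## Tables

Table 1: **Failure of exact recovery at the fly's parameters.** The last column bounds the terms of Eq. S4 for $r_0\le r\le r_1$. The notation is defined in the proof of Theorem 3.

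| $r_0$ to $r_1$ | Bound $\bar q$ on $q_r$ | $r_0\,\mathrm{kl}(\bar q)$ exceeds | Sum of terms at most |
|---|---|---|---|
| 2 to 4 | 0.70 | (Eq. S5 is used) | 0.060 |
| 5 to 7 | 0.61 | 3.37 | 0.025 |
| 8 to 13 | 0.50 | 3.44 | 0.018 |
| 14 to 29 | 0.40 | 3.52 | 0.052 |
| 30 to 40 | 0.30 | 3.44 | 0.041 |
| 41 to 50 | 0.27 | 3.38 | 0.089 |

## References and Notes

1. S. Dasgupta, C. F. Stevens, S. Navlakha, *Science* **358**, 793 (2017).
2. S. J. Caron, V. Ruta, L. F. Abbott, R. Axel, *Nature* **497**, 113 (2013).
3. P. Indyk, R. Motwani, *Proc. 30th ACM Symposium on Theory of Computing* (1998), pp. 604–613.
4. W. Li, S. Zhang, arXiv:2006.16180 (2020).
5. N. Dekoninck Bruhin, B. Davies, arXiv:2206.09222 (2022).
6. J. Sharma, S. Navlakha, arXiv:1812.01844 (2018).
7. S. Dasgupta, T. C. Sheehan, C. F. Stevens, S. Navlakha, *Proc. Natl. Acad. Sci. U.S.A.* **115**, 13093 (2018).
8. C. H. Papadimitriou, S. S. Vempala, *Proc. 10th Innovations in Theoretical Computer Science Conference* (2019), pp. 57:1–57:19.
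9. S. Dasgupta, C. Tosh, arXiv:2006.03741 (2020).
10. M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop, arXiv:2006.08464 (2020).
11. D. Freeman, D. Haider, arXiv:2502.09898 (2025).
12. Y. Xia, H. Zhou, arXiv:2504.12194 (2025).
13. X. Xie, arXiv:2610.07492 (2026).
14. V. Koltchinskii, S. Mendelson, *Int. Math. Res. Not.* **2015**, 12991 (2015).
15. L. Russo, *Z. Wahrsch. Verw. Gebiete* **56**, 229 (1981).
16. A. M. Odlyzko, *J. Combin. Theory Ser. A* **47**, 124 (1988).
17. R. Impagliazzo, C. Moore, A. Russell, *SIAM J. Discrete Math.* **28**, 173 (2014).
18. Y. Li, P. M. Long, A. Srinivasan, *J. Comput. Syst. Sci.* **62**, 516 (2001).
19. S. Har-Peled, M. Sharir, *Discrete Comput. Geom.* **45**, 462 (2011).

## Supplement

Let $\mu$ be the law of a row $\theta\in\{0,1\}^d$ of $M$, and let $\mu_i$ be this law conditioned on $\theta_i=1$. The rows of $M$ are $\theta^1,\dots,\theta^m$. We write $\mathbf 1$ for an all-ones vector and $\mathbf 1_H$ for the indicator of a set $H$.

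**The upper bound in Theorem 1.** We begin with the deterministic properties of thresholding.

**Lemma 1.** *For $v,v'\in\mathbb R^m$ and $a\in\mathbb R$, we have $R(v+a\mathbf 1)=R(v)$ and $\|R(v)-R(v')\|\le3\|v-v'\|$. For a nonnegative input, $R(z)=R(y)$, and at least $k/2$ cells have $y_j\ge\tau(y)$.*

*Proof.* Shift invariance is immediate. Since $v_{(k)}\le\tau(v)\le v_{(k/2)}$, at most $k$ entries exceed $\tau(v)$ and at least $k/2$ reach it.

Sorting does not increase Euclidean distances, so Cauchy–Schwarz gives $|\tau(v)-\tau(v')|\le\sqrt{2/k}\,\|v-v'\|$. The difference $R(v)-R(v')$ has at most $2k$ nonzero entries, and its $j$th entry is at most $|v_j-v'_j|+|\tau(v)-\tau(v')|$ in absolute value. Its norm is therefore at most $(1+\sqrt{2k}\sqrt{2/k})\|v-v'\|=3\|v-v'\|$.

If $y\ge0$, then $y$ and $z$ have the same $k$ largest values, and hence the same threshold. Outside $W$, neither vector exceeds this threshold. ∎

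Applied to $z$ and $z'$, Lemma 1 proves the last sentence of Theorem 1. Let $\bar M$ be $M$ with $p$ subtracted from every entry. Since $\bar Mx$ and $Mx$ differ by a multiple of $\mathbf 1$, the lemma also gives

$$\|R(z)-R(z')\|\le3\,\|\bar M(x-x')\|. \tag{S1}$$

**Lemma 2.** *For a unit vector $u$, $\Pr(\|\bar Mu\|^2>8mp)\le e^{-mp}$. Moreover, $\Pr(\|\bar M\|_{\rm op}^2>32mp)\le5^de^{-mp}$.*

*Proof.* Let $X=\sum_iu_i(\theta_i-p)$, and let $X'$ be an independent copy. We can write $X-X'=\sum_i\xi_ib_iu_i$, with independent uniform signs $\xi_i$ and Bernoulli variables $b_i$ of mean $2p(1-p)$. Put $V=\sum_ib_iu_i^2\in[0,1]$. Given the $b_i$, the mean of $e^{t(X-X')}$ is at most $e^{t^2V/2}$.

For a standard Gaussian $g$ we have $e^{a^2/4}=\mathbb E\,e^{ga/\sqrt2}$. Together with Jensen's inequality, this gives

$$\mathbb E\,e^{X^2/4}\le\mathbb E\,e^{(X-X')^2/4}\le\mathbb E\,e^{g^2V/4}=\mathbb E\,(1-V/2)^{-1/2}\le1+\mathbb EV/2\le1+p .$$

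Markov's inequality applied to $\exp(\|\bar Mu\|^2/4)$ proves the first claim. For the second, take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. The operator norm is at most twice the maximum over the net. ∎

**The lower bound for one random cell.** Fix distinct $x,x'\in\mathbb R^d_+$, and let $w_i=(x_i-x'_i)_+$. Exchanging the inputs if necessary, assume that $\|w\|^2\ge\|x-x'\|^2/2$. Define

$$\sigma^2=p\|w\|^2,\qquad\delta=\frac{\sigma}{100\sqrt L},\qquad H=\{i:w_i>2\delta\},\qquad\nu=\frac f{20}.$$

For arbitrary real thresholds $\tau,\tau'$, let

$$h(\theta)=(\theta\cdot x-\tau)_+-(\theta\cdot x'-\tau')_+,\qquad A=\{\theta:\theta\cdot x\ge\tau\}.$$

Adding connection $i$ to a row in $A$ raises the first term of $h$ by exactly $x_i$ and the second by at most $x_i'$. Thus

$$\theta\in A,\ \ \theta_i=0,\ \ w_i>0\quad\Longrightarrow\quad\theta+e_i\in A\ \text{ and }\ h(\theta+e_i)\ge h(\theta)+w_i. \tag{S2}$$

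The next lemma says that either many cells see a moderate difference between the inputs, or most of $\|w\|^2$ lies in large coordinates, each of which is visible to many of the cells that sample it.

**Lemma 3.** *Suppose that $f\ge4p$ and $\mu(A)\ge2f/5$. Then at least one of the following holds.*

*(i) $\mu(|h|>\delta)\ge\nu$.*

*(ii) $\sum_{i\in H}w_i^2\ge\|w\|^2/2$, and $\mu_i(Q_i)\ge\nu$ for every $i\in H$, where*

$$Q_i=\{\theta:\ h(\theta)\ge w_i/2,\ \ \theta\cdot\mathbf 1_H\le5001L\}.$$

*Proof.* Assume that (i) fails. Put $\alpha=\mu(A)$ and $B=A\cap\{|h|\le\delta\}$. Since $\nu\le\alpha/8$ and $p\le5\alpha/8$, every $i$ satisfies

$$\mu\big(B\cap\{\theta_i=0\}\big)\ge\alpha-\nu-p\ge\alpha/4. \tag{S3}$$

*Small coordinates.* Let $v$ be $w$ with the coordinates in $H$ set to zero. Define

$$X=\sum_iv_i(\theta_i-p),\qquad G=\mathbf 1_A\cdot\min\{(h+\delta)_+,\,4\delta\}.$$

Suppose that $v_i>0$ and $\theta_i=0$. Then $G(\theta+e_i)\ge G(\theta)$: this follows from Eq. S2 if $\theta\in A$, and from $G(\theta)=0$ otherwise. If $\theta\in B$, then $G(\theta)=h(\theta)+\delta\le2\delta$ and $v_i\le2\delta$, so the increase is at least $v_i$.

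Conditioning on the other coordinates and using Eq. S3 now gives

$$\mathbb E[(\theta_i-p)G]=p\,\mathbb E\big[G(\theta+e_i)-G(\theta);\ \theta_i=0\big]\ge p\,v_i\,\alpha/4 .$$

Multiplying by $v_i$ and summing, we obtain $\mathbb E[XG]\ge p\|v\|^2\alpha/4$.

For a bound in the other direction, set $\lambda=\sqrt L/\sigma$. Then $\lambda v_i\le1/50$ for every $i$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E\,e^{\lambda X}\le e^{\lambda^2p\|v\|^2}\le e^L$. Also $1/\alpha\le2.5/f\le e^L$. By Jensen's inequality,

$$\lambda\,\mathbb E[X_+\mid A]\le\ln\frac{1+e^L}{\alpha}\le3L .$$

Since $0\le G\le4\delta\,\mathbf 1_A$, it follows that

$$\mathbb E[XG]\le4\delta\alpha\cdot3\sigma\sqrt L=0.12\,\alpha\,p\|w\|^2.$$

Comparing the two bounds gives $\|v\|^2\le0.48\|w\|^2$, which proves the first assertion of (ii).

*Large coordinates.* We have $p|H|\le\sigma^2/(4\delta^2)=2500L$. Hence $\mathbb E\,e^{\theta\cdot\mathbf 1_H}\le e^{(e-1)p|H|}\le e^{4300L}$, and

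$$\mu(\theta\cdot\mathbf 1_H>5000L)\le e^{-700L}\le\nu .$$

Fix $i\in H$. By Eq. S3, the rows $\theta\in B$ with $\theta_i=0$ and $\theta\cdot\mathbf 1_H\le5000L$ have measure at least $\alpha/4-\nu\ge\nu$. For each of them, Eq. S2 gives $h(\theta+e_i)\ge w_i-\delta\ge w_i/2$, so $\theta+e_i\in Q_i$. Since $\mu_i(\{\theta+e_i\})=\mu(\{\theta\})/(1-p)$, we conclude that $\mu_i(Q_i)\ge\nu$. ∎

**Proof of Theorem 1.** The actual thresholds depend on $M$, so we need to pass from $\mu$ to the sampled rows uniformly over $\tau$ and $\tau'$. We use the following known result.

**Relative approximation theorem** (*18, 19*). *There is an absolute constant $C_0$ with the following property. Let $P$ be a probability measure on a finite set, let $\mathcal Q$ be a class of subsets of VC dimension at most $\Delta$, where $\Delta\ge1$, and let $0<\nu\le1/2$. If $n\ge C_0\Delta\nu^{-1}\ln(1/\nu)$, then with probability at least $1-e^{-n\nu/C_0}$ the empirical measure $\widehat P$ of $n$ independent samples satisfies*

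$$|\widehat P(Q)-P(Q)|\le\tfrac14\max\{P(Q),\nu\}\qquad\text{for all }Q\in\mathcal Q .$$

Call such a sample *representative*. Each of the sets $A$, $\{|h|>\delta\}$ and $Q_i$ is a Boolean combination of at most six open or closed halfspaces with normals in $\{x,x',x-x',\mathbf 1_H\}$.

For part (a), let $\mathcal Q$ consist of all such combinations, with arbitrary offsets. The normals do not depend on $M$. This class cuts only $O(n^6)$ subsets out of any $n$ points, so $\Delta=O(1)$. For part (b), allow arbitrary normals. Halfspaces have VC dimension $d+1$, so Sauer's lemma gives $\Delta=O(d)$.

Let $E_0$ be the event that the $m$ rows are representative for $\mu$. For $1\le i\le d$, let $E_i$ be the event that at least $mp/2$ rows have a one in column $i$, and that the rows with a one there are representative for $\mu_i$. Given column $i$, those rows are independent samples from $\mu_i$.

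Since $\ln(1/\nu)\le3L$, the hypothesis on $kp$ ensures that $mp/2$ samples suffice, provided $C$ is large. Together with a Chernoff bound, this gives an absolute constant $c_1>0$ such that

$$\Pr(E_i\text{ fails})\le2e^{-c_1kp}\qquad(0\le i\le d).$$

Call $i\ge1$ *good* if $E_i$ holds. We work on the event that $E_0$ holds and that

$$\sum_{i\text{ not good}}w_i^2\le\|w\|^2/4 .$$

In part (a), Markov's inequality shows that this event fails with probability at most $10e^{-c_1kp}$. In part (b), all the $E_i$ hold except with probability $2(d+1)e^{-c_1kp}$, and then the event holds for every pair of inputs.

Now take $\tau=\tau(y)$ and $\tau'=\tau(y')$. By Lemma 1,

$$\|R(z)-R(z')\|^2=\sum_{j=1}^mh(\theta^j)^2,$$

and at least $k/2$ rows lie in $A$. The event $E_0$ gives $f/2\le\frac54\max\{\mu(A),\nu\}$. Therefore $\mu(A)\ge2f/5$, and Lemma 3 applies.

In case (i), at least $\frac34\nu m=3k/80$ rows have $|h|>\delta$. Hence

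$$\sum_jh(\theta^j)^2\ge\frac{3k}{80}\cdot\frac{p\|w\|^2}{10^4L}.$$

In case (ii), let $J_i=\{j:M_{ji}=1,\ \theta^j\in Q_i\}$ for $i\in H$. If $i$ is good, then $|J_i|\ge\frac34\nu\cdot mp/2=3kp/160$. By the definition of $Q_i$, no row belongs to more than $5001L$ of the sets $J_i$. Hence

$$5001L\sum_jh(\theta^j)^2\;\ge\sum_{i\in H\text{ good}}\ \sum_{j\in J_i}h(\theta^j)^2\;\ge\;\frac{3kp}{160}\sum_{i\in H\text{ good}}\frac{w_i^2}4\;\ge\;\frac{3kp}{2560}\|w\|^2 .$$

Since $\|w\|^2\ge\|x-x'\|^2/2$, both cases give the lower bound in Eq. 1. The upper bound follows from Eq. S1 and Lemma 2, with an additional failure probability of $e^{-mp}$ in part (a) and $5^de^{-mp}$ in part (b). For large $C$ and small $c$, the total failure probability is at most $e^{-ckp}$ in both parts. ∎

**Proof of Theorem 2.** Fix an input $x$. Call a winner *free for $i$* if it would still rank above every loser when its $i$th entry is set to zero. Let $F_i$ be the set of these winners.

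**Lemma 4.** *Condition on $W$, the losing rows, the tie-breaking order, and all columns other than column $i$. Then $F_i$ is determined, and $M_{ji}=1$ for $j\in W\setminus F_i$. For any $r$ other columns, the conditional probability that column $i$ of $M_W$ lies in the span of those columns of $M_W$ is at most $(1-p)^{|F_i|-r}$.*

*Proof.* Once the other data are fixed, the requirement that $W$ be the winning set is a separate condition on each entry $M_{ji}$, $j\in W$. Since $x_i\ge0$, this condition either forces $M_{ji}=1$ or allows both values. The latter happens exactly when $j\in F_i$. The entries indexed by $F_i$ therefore remain independent Bernoulli variables of mean $p$.

Restricted to $F_i$, the other $r$ columns span a fixed subspace of dimension at most $r$. In this subspace, some set of at most $r$ coordinates determines all the others. Given the entries in that set, each remaining entry takes its required value with probability at most $1-p$. ∎

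The vector $e_i$ lies outside the row space of $M_W$ exactly when some kernel vector has a nonzero $i$th entry. This means that column $i$ lies in the span of the other $d-1$ columns.

Let $n_i\sim\mathrm{Bin}(m,p)$ be the number of ones in column $i$ of $M$, so that $|F_i|\ge k-n_i$. We may assume $k\ge d$, as otherwise $\beta>1$. By Lemma 4,

$$\Pr(i\notin S(x))\le(1-p)^{k-d+1}\,\mathbb E(1-p)^{-n_i}=(1-p)^{k-d+1}\Big(1+\frac{p^2}{1-p}\Big)^m\le\beta .$$

The same bound holds for $x'$. The nonnegative variable $\|x-x'\|^2-\widehat D^{\,2}$ therefore has mean at most $2\beta\|x-x'\|^2$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** For part (b), the number of rows with ones in both of the first two columns is $\mathrm{Bin}(m,p^2)$. By a Chernoff bound, it is at least $k$ except with probability $e^{-\gamma^2mp^2/2}\le e^{-\gamma^2k/2}$. In that case, the first $k$ of these rows win for both inputs, each with value 3.

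For parts (a) and (c), attach an independent uniform label to each row and break ties by label. Since the rows are independent and identically distributed, this does not change the law of the rank of $M_W$.

Condition on which rows lose, and on their entries and labels. The winners are then independent labeled rows, each conditioned on the event $\mathcal A$ that it ranks above the best loser. Let $\alpha$ be the probability of $\mathcal A$ for a fresh labeled row. Before conditioning, $\alpha$ is distributed as the $(k+1)$st smallest of $m$ independent uniform variables, so

$$\Pr(\alpha<\alpha_0)=\Pr\big(\mathrm{Bin}(m,\alpha_0)\ge k+1\big).$$

Put $q_i=\Pr(\theta_i=1\mid\mathcal A)$. For a fresh row, the event that it ranks above the best loser with its $i$th entry set to zero implies $\mathcal A$ and is independent of $\theta_i$. Its probability is therefore $\Pr(\mathcal A,\ \theta_i=0)/(1-p)$. Hence each winner is free for $i$ with probability $(1-q_i)/(1-p)$, and in particular $q_i\ge p$.

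Reorder the columns so that $q_1\ge\dots\ge q_d$. If the rank is less than $d$, then either the first column of $M_W$ vanishes or some column lies in the span of the earlier ones. Each $|F_r|$ is binomial, so Lemma 4 gives

$$\Pr(\operatorname{rank}M_W<d\mid\text{losers})\le(1-p)^k+\sum_{r=2}^d(1-p)^{1-r}\Big(1-\frac{p(1-q_r)}{1-p}\Big)^k. \tag{S4}$$

Moreover, $q_1+q_2-1\le\Pr(\theta_1=\theta_2=1\mid\mathcal A)\le p^2/\alpha$. Therefore

$$q_r\le\tfrac12\big(1+p^2/\alpha\big)\qquad(r\ge2). \tag{S5}$$

*Part (a).* Take $\alpha_0=f/(1+\gamma/2)$. A Chernoff bound gives $\Pr(\alpha<\alpha_0)\le e^{-\gamma^2k/18}$. When $\alpha\ge\alpha_0$, we have $p^2/\alpha\le1-\gamma/4$, and Eq. S5 gives $1-q_r\ge\gamma/8$ for $r\ge2$. Since $(1-p)^{-1}\le e^{2p}$, each of the $d$ terms in Eq. S4 is at most $e^{2pd-\gamma kp/8}$.

*Part (c).* Take $\alpha_0=0.036$. The Chernoff bound for a binomial variable of mean 72 gives

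$$\Pr(\alpha<\alpha_0)\le e^{29}(72/101)^{101}<0.006 .$$

Suppose that $\alpha\ge\alpha_0$. Eq. S5 gives $q_r\le0.7$ for $r\ge2$. For larger $r$ we use

$$\mathrm{kl}(q)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},$$

which is increasing on $[p,1]$. The law of $\theta$ given $\mathcal A$ has density at most $1/\alpha$ with respect to $\mu$, so its relative entropy is at most $\ln(1/\alpha)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus

$$r\,\mathrm{kl}(q_r)\le\sum_i\mathrm{kl}(q_i)\le\ln(1/\alpha)<3.33 .$$

This gives the bounds $q_r\le\bar q$ in Table 1. The terms of Eq. S4 with $r_0\le r\le r_1$ then sum to at most

$$\Big(1-\frac{3(1-\bar q)}{22}\Big)^{100}\cdot\frac{22}3\,\big(0.88^{-r_1}-0.88^{\,1-r_0}\big).$$

These values, rounded up, form the last column of the table and total $0.285$. The failure probability is therefore at most $0.006+0.88^{100}+0.285<0.3$. ∎

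**Proof of Theorem 4.** *Part (a).* We construct an input whose activities have a nearly geometric distribution. Because that distribution is memoryless, the winners cannot tell a change in one large coordinate from a change in many zero coordinates. The implied constants below may depend on $s$ and $f$.

Let $a\ge0$ be the largest integer for which $t=2^a<1/f$. Then $t\ge1/(2f)$. Define a vector $b$ as follows. Coordinates 1 and 2 equal $a$. For each integer $\ell\ge1$, a further $\lfloor2^{-\ell}/(\ell p)\rfloor$ coordinates equal $\ell$. This uses at most $2+d\ln2$ coordinates, and the remaining ones are set to zero. For large $d$, we can choose disjoint sets $T,T'$ of size $t$ among the remaining coordinates.

Let $Y=\theta\cdot b$ and $Y^\circ=Y-a\theta_1-a\theta_2$. Let $\Gamma$ be geometric, with $\Pr(\Gamma=n)=2^{-n-1}$ for $n\ge0$. The generating function identity

$$\exp\Big(\sum_{\ell\ge1}\frac{2^{-\ell}}{\ell}(\zeta^\ell-1)\Big)=\frac1{2-\zeta}$$

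shows that $\Gamma$ has the law of $\sum_\ell\ell N_\ell$, where the $N_\ell$ are independent Poisson variables of means $2^{-\ell}/\ell$.

Replacing each Bernoulli variable in $Y^\circ$ by a Poisson variable of mean $p$ costs at most $p^2$ in total variation, and there are at most $1/p$ of them. Correcting the rounded means costs at most $\sum_\ell\min(p,2^{-\ell})$. Also $\Pr(Y\ne Y^\circ)\le2p$. Thus both $Y$ and $Y^\circ$ are within total variation distance $O(p\log(1/p))$ of $\Gamma$.

With $\rho=1/(2t)$, consider the two pairs of inputs

$$\text{I: }\ (b+\rho\mathbf 1_T,\ b+\rho\mathbf 1_{T'}),\qquad\qquad\text{II: }\ (b+\rho e_1,\ b+\rho e_2).$$

Within each pair the sums are equal. The two distances are $\rho\sqrt{2t}$ and $\rho\sqrt2$.

Define the *marks* of a row to be $(\theta\cdot\mathbf 1_T,\ \theta\cdot\mathbf 1_{T'})$ for pair I and $(\theta_1,\theta_2)$ for pair II. The *record* of a row consists of $Y$ and the marks if $Y\ge a$, and is blank otherwise. Since $\Pr(Y\ge a)\to1/t>f$, at least $k$ records are nonblank with probability tending to one. The values of $Y$ are integers and the perturbations add at most $1/2$, so all winners then have nonblank records. On this event the two tags are a function of the $m$ records, and the function is the same for I and II.

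We now compare the two laws of a single record. Marks that sum to at least 2 have probability $O(p^2)$ in both cases. For $n\ge a$, the record with $Y=n$ and marks $(1,0)$ has probability

$$tp(1-p)^{2t-1}\Pr(Y=n)\ \text{ for I},\qquad p(1-p)\Pr(Y^\circ=n-a)\ \text{ for II}.$$

Because $t\Pr(\Gamma=n)=\Pr(\Gamma=n-a)$, the absolute differences between these expressions sum over $n\ge a$ to $O(p^2\log(1/p))$. The same holds for the marks $(0,1)$. The law of $Y$ is common to both cases. Blank records are therefore equally likely, and the total discrepancy at marks $(0,0)$ is at most the sum of the other discrepancies.

The two laws of $(z,z')$ are consequently at total variation distance $O(mp^2\log(1/p))+o(1)=o(1)$. If $K<\sqrt t$, the permitted outputs for I and II form disjoint intervals, and the rule's guarantee would force this distance to be at least $1/3$. Hence $K\ge\sqrt t\ge1/\sqrt{2f}$ for large $d$.

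*Part (b).* Let $N$ be the set of rows with a one in column 1 or 2. Let $U\subseteq\{3,\dots,d\}$ be the set of columns that vanish on every row of $N$. Each of the following bounds holds with probability tending to one.

The size of $N$ is binomial with mean at most $2mp\le0.02d/s$. By the inequalities of Chebyshev and Markov, $|N|\le0.03d/s$ and $|N|\le0.01m$. Given such an $N$, each column $i\ge3$ lies in $U$ independently, with probability $(1-p)^{|N|}\ge0.97$. Hence $|U|\ge0.9d$.

Given $N$ and $U$, each row outside $N$ has a one in $U$ independently, with probability at least $1-e^{-0.9s}>0.59$. Hence at least $m/2\ge k$ rows have a one in $U$.

Take $x=\mathbf 1_U+e_1/2$ and $x'=\mathbf 1_U+e_2/2$. A row with a one in $U$ lies outside $N$, so it has the same activity for both inputs, and this activity is at least 1. Every other row has activity at most $1/2$. The two tags are therefore identical. ∎
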